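# Lower bounds for generalized subgradient methods with relaxation step

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Brännlund's generalized subgradient method, a relaxation step is taken along a convex combination of all subgradients seen so far. We ask how much can be gained by choosing the combination and the relaxation parameter well. Consider smooth strongly convex functions with condition number $\kappa$, and any deterministic choice that satisfies Brännlund's convergence conditions with relaxation parameter at least $\delta$. We show that, in high dimension and for $\delta^2\kappa/\sqrt{\ln\kappa}$ large, reducing the distance to the minimizer by a factor $\varepsilon$ takes $\Omega(\delta^2\kappa\ln(1/\varepsilon)/\ln^{3/2}\kappa)$ iterations in the worst case. For fixed $\delta$, unlimited memory therefore improves on the plain Polyak step by at most logarithmic factors. The bound also covers the Camerini–Fratta–Maffioli method and the optimal relaxation method. It must deteriorate as $\delta\to0$: for $\delta\le1/2$ and a known Lipschitz constant of the gradient, we give a choice that satisfies the same conditions and needs $O((\sqrt\kappa+\delta\kappa)\ln(1/\varepsilon))$ iterations.

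*Keywords:* Subgradient optimization; Relaxation methods; Polyak step; Lower bounds; Acceleration

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex, with a nonempty set $X^*$ of minimizers and a known optimal value $f^*$. Polyak's method [17] moves from $x_k$ against a subgradient $g_k$, with a steplength proportional to $f(x_k)-f^*$. Brännlund [2] allows the direction to use the whole history:

$$x_{k+1}=x_k-h_kd_k,\qquad d_k=\sum_{i\le k}\alpha_i^kg_i,\qquad h_k=\gamma_k\frac{f(x_k)-f^*}{\|d_k\|^2}, \tag{1}$$

where the weights $\alpha_i^k$ are nonnegative and sum to one. Put

$$\ell_i(x)=f(x_i)+g_i^{\mathrm T}(x-x_i),\qquad A_k=\sum_{i\le k}\alpha_i^k\ell_i,\qquad \epsilon_k=f(x_k)-A_k(x_k).$$

He proves convergence provided that, for some fixed $\delta,\xi\in(0,1]$,

$$\delta\le\gamma_k\le2-\delta,\qquad \epsilon_k\le\tfrac12(1-\xi)(2-\gamma_k)(f(x_k)-f^*). \tag{2}$$

Suppose now that $\nabla f$ is $L$-Lipschitz and that

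$$f(x)-f^*\ge\tfrac m2\operatorname{dist}(x,X^*)^2\quad\text{for all }x, \tag{3}$$

as is the case when $f$ is $m$-strongly convex. Let $\kappa=L/m$. If the minimizer is unique and $\|d_k\|\le\|g_k\|$, the convergence is linear [2, Theorem 2.6]. Brännlund also identifies the weights that are best for a single step. They give the Camerini–Fratta–Maffioli (CFM) method [3] when only $g_k$ and $d_{k-1}$ are combined, and the *optimal relaxation method* in general.

This leaves open how fast (1) can be made over many steps. The plain Polyak step needs $O(\kappa\ln(1/\varepsilon))$ iterations for relative accuracy $\varepsilon$ [9], while accelerated methods need $O(\sqrt\kappa\ln(1/\varepsilon))$ [16]. A momentum step is a nonnegative combination of past negative gradients, so the directions needed for acceleration are available in (1).

We show that (2) prevents their effective use. In high dimension, every deterministic choice of weights and parameters satisfying (2) needs at least of order $\delta^2\kappa/\sqrt{\ln\kappa}$ iterations, in the worst case, to halve the distance to the minimizer. The delay recurs each time the distance is reduced by a further factor $\sqrt\kappa$. The obstacle is the innocent-looking requirement $\gamma_k\ge\delta$. The usual convergence guarantee gets worse as $\delta$ decreases, but the best attainable rate gets better.

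The closest earlier lower bound is due to He et al. [10]. They show that the order $\kappa$ is attained on a two-dimensional quadratic when $d_k=g_k$ and $\gamma_k$ is constant. Limits on acceleration are also known for the heavy-ball method with constant [7] or predetermined [12] coefficients, and for exact subspace methods with certain memories fixed in advance [11]. To our knowledge, no earlier bound beyond the general $\sqrt\kappa$ bound [15,16] covers weights in (1) chosen adaptively over the entire history.

The optimal relaxation method goes back to [17] and has been revived as the Polyak minorant method [6]. Deng, Lan and Lin [5] prove an unaccelerated upper bound for it, and accelerate it by moving the points at which gradients are evaluated. Our results show that some such modification is necessary. Adaptively built hard functions go back to [15], and the device of smoothing a maximum of affine functions is taken from [8].

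Section 2 contains the lower bounds. In Section 3 we apply them to the CFM and optimal relaxation methods, and then show that a factor depending on $\delta$ cannot be avoided.

Norms are Euclidean, and inequalities between vectors are componentwise. A *rule* is a deterministic map from the history $(x_i,f(x_i),g_i)_{i\le k}$ to weights $\alpha^k$ and a parameter $\gamma_k>0$, with $d_k\ne0$. It may depend on $f^*$, $L$, $m$, $n$ and the total number of iterations.

## 2. Bounds on the rate of convergence

The first lemma lists standard properties of the Moreau envelope, see [1,13]. Its last assertion is immediate from the definition.

**Lemma 2.1.** *Let $F:\mathbb R^n\to\mathbb R$ be convex, let $\omega>0$, and put*

$$F_\omega(x)=\min_y\Big\{F(y)+\frac{\|y-x\|^2}{2\omega}\Big\}.$$

*The minimizing $y$, called the proximal point of $x$, is characterized by $(x-y)/\omega\in\partial F(y)$, and $\nabla F_\omega(x)=(x-y)/\omega$. The function $F_\omega\le F$ is convex, has a $1/\omega$-Lipschitz gradient, and has the same infimum and minimizers as $F$. If $F$ is $\mu$-strongly convex, then $F_\omega$ is $\mu/(1+\omega\mu)$-strongly convex. Replacing $F$ by a larger convex function with the same value at $y$ changes none of $y$, $F_\omega(x)$ and $\nabla F_\omega(x)$.*

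For a step (1) and any $y\in\mathbb R^n$, expanding the square gives

$$\|x_{k+1}-y\|^2=\|x_k-y\|^2+2h_k(A_k(y)-f^*)-h_k\big((2-\gamma_k)(f(x_k)-f^*)-2\epsilon_k\big). \tag{4}$$

For comparison with the lower bounds, we record what the argument of [2] gives for an arbitrary choice of weights.

**Proposition 2.2.** *If $\nabla f$ is $L$-Lipschitz and (2) and (3) hold, then*

$$\operatorname{dist}(x_{k+1},X^*)^2\le\Big(1-\frac{\xi\delta}{16\kappa}\Big)\operatorname{dist}(x_k,X^*)^2.$$

**Proof.** We have $A_k(x_k+u)\le f(x_k)+g_k^{\mathrm T}u+\frac L2\|u\|^2$ for all $u$. The choice $u=(d_k-g_k)/L$ gives $\|d_k-g_k\|^2\le2L\epsilon_k\le2L(f(x_k)-f^*)$. Also $\|g_k\|^2\le2L(f(x_k)-f^*)$, so $h_k\ge\gamma_k/(8L)$. Now use (4) with the point of $X^*$ nearest to $x_k$, together with (2), (3) and $\gamma_k(2-\gamma_k)\ge\delta$. □

The lower bounds need less than (2). Call a step *safe* if the second condition in (2) holds with $\xi=0$, that is, if

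$$A_k(x_k)+A_k(x_{k+1})\ge2f^*. \tag{5}$$

For $\delta\in(0,1]$, call a step *$\delta$-long* if

$$\gamma_k\ge\delta\qquad\text{or}\qquad h_k\alpha_k^k\ge\delta\,\frac{f(x_k)-f^*}{\|g_k\|^2}. \tag{6}$$

The second alternative says that the step contains a fraction $\delta$ of the Polyak step along the newest gradient. Every step satisfying (2) is safe and $\delta$-long.

**Theorem 2.3.** *Let $\kappa=L/m\ge3$, and suppose that*

$$N=\Big\lfloor\frac{10^{-9}\,\delta^2\kappa}{\sqrt{\ln\kappa}}\Big\rfloor\ge1.$$

*Let $n>K\ge1$ and $s=\lfloor(K-1)/N\rfloor$. Consider a rule whose steps are safe and $\delta$-long on every $m$-strongly convex function on $\mathbb R^n$ with $L$-Lipschitz gradient. Then there is such a function, with minimizer $x^*$, on which for all $k\le K$*

$$\|x_k-x^*\|>\tfrac12\kappa^{-s/2}\|x_1-x^*\|,\qquad f(x_k)-f^*\ge\tfrac13\kappa^{-s}(f(x_1)-f^*). \tag{7}$$

**Corollary 2.4.** *Let $0<\varepsilon\le\frac12$. Under the assumptions of Theorem 2.3, and for $n$ large enough, the worst-case number of iterations needed to reach $\|x_k-x^*\|\le\varepsilon\|x_1-x^*\|$ is at least*

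$$N\max\Big\{1,\frac{2\ln(1/(2\varepsilon))}{\ln\kappa}\Big\}.$$

**Proof.** Take $s=\lfloor2\ln(1/(2\varepsilon))/\ln\kappa\rfloor$ and $K=N(s+1)$. □

Thus, for fixed $\delta$ and $\xi$, the best rule improves on the iteration bound given by Proposition 2.2 by a factor of at most $O(\ln^{3/2}\kappa)$. There is a corresponding result without strong convexity.

**Theorem 2.5.** *Let $n>K\ge1$. Consider a rule whose steps are safe and $\delta$-long on every convex function on $\mathbb R^n$ that has an $L$-Lipschitz gradient and a minimizer. Then there is such a function, with a unique minimizer $x^*\neq x_1$, on which*

$$\min_{k\le K}f(x_k)-f^*\ge\frac{10^{-9}\,\delta^2L\|x_1-x^*\|^2}{K\sqrt{\ln(4200\sqrt K/\delta)}}.$$

### 2.1. The construction

Given $\delta\in(0,1]$ and an integer $N\ge1$, put

$$\begin{gathered}\rho=6\sqrt N,\qquad \mu=\frac1{18\rho^2},\qquad t=\frac1{21\rho},\\ \Lambda=\ln\frac{700\rho}{\delta},\qquad \omega=\frac{10^{-6}\delta^2}{\sqrt\Lambda},\qquad \theta=\frac1{1+\omega\mu}.\end{gathered} \tag{8}$$

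Note that $\Lambda\ge1$ and $0.99\le\theta\le1$. Both theorems will follow from the next statement.

**Proposition 2.6.** *Let $n>K\ge1$, $s=\lfloor(K-1)/N\rfloor$, $x_1=0$ and $f^*=0$. Suppose that a rule takes a safe and $\delta$-long step after every history whose last value is positive and whose last gradient is nonzero. Then there is a $\theta\mu$-strongly convex $f$, with $1/\omega$-Lipschitz gradient and minimum $f(x^*)=0$, such that $\|x^*\|^2\le3\rho^2$, $f(x_1)\le\frac32$, and*

$$\|x_k-x^*\|\ge\rho\,t^s,\qquad f(x_k)\ge\tfrac12t^{2s}\qquad(k\le K).$$

The idea is that a $\delta$-long step, unless $h_k$ is very large, moves a definite distance along one of the directions revealed so far. A new affine piece that rises along this direction can then hold up the function value at the new iterate while staying hidden at all earlier ones. The difficulty is that a rule with memory may use the same old direction many times. We make the new pieces flatter when this happens, which keeps their normals well conditioned at the cost of the factor $\sqrt\Lambda$.

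We answer the queries one at a time with the value and gradient of $F_\omega$, where $F$ is a $\mu$-strongly convex function that is enlarged as we proceed. Let $y_i$ be the proximal point of $x_i$. No enlargement will change $F$ at the proximal point of a query already answered. By Lemma 2.1, earlier answers then remain correct. In particular, every $\ell_i$ is a minorant of the current $F$.

The construction runs in *stages*. At the start of a stage there is a subspace $E$, with orthogonal projector $P$, such that the following hold.

- **(S1)** $F(y)=G_0(y)+\frac\mu2\|y\|^2$, where $G_0$ is convex and $G_0(y)=G_0(Py)$. All iterates, proximal points and gradients so far lie in $E$, including the iterate that awaits an answer.
- **(S2)** $G_0(y)=6\|Py\|/\rho-1$ whenever $\|Py\|\le6\rho$.
- **(S3)** $G_0(y_i)\ge2$ for all answered queries.

By convexity along rays, (S2) implies $G_0(y)\ge6\|Py\|/\rho-1$ everywhere. The first stage has $E=\{0\}$ and $G_0\equiv-1$.

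A stage opens with a *waiting period*. The proximal point $y$ of the current iterate $x$ lies in $E$. As long as $G_0(y)\ge2$, we answer without changing $F$. The value returned is then positive, the gradient is nonzero because $F(0)<0$, and (S1)–(S3) persist.

If $G_0(y)<2$, then $\|y\|<\rho/2$, and hence $\|x\|\le\|y\|+\omega(6/\rho+\mu\|y\|)\le\rho$. We then leave $x$ unanswered for the moment and begin the *active period*, which lasts for $N$ answers. Renumber the iterates so that $x=x_1$ and earlier iterates have indices $i\le0$.

In the active period, $x_k$ is answered using

$$F_k(y)=G_k(y)+\tfrac\mu2\|y\|^2,\qquad G_k=\max\{G_0,\phi_1,\dots,\phi_k\},\qquad \phi_j(y)=c_j+\frac{a_j^{\mathrm T}y}{r_j}.$$

Put $H_k=h_1+\dots+h_{k-1}$ and $\tau_k=1-H_k/(4\rho^2)$. We maintain three properties.

- **(A1)** The vectors $a_1,\dots,a_k$ are orthogonal to $E$ and have Gram matrix $I-C-C^{\mathrm T}$. Here $C$ is strictly lower triangular, has at most one nonzero entry in each row, and has columns of norm at most $\frac14$.
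- **(A2)** $r_j\ge1$ and $c_j\le2$ for $j\le k$, and $\sum_{j\le k}r_j^2\le2N$.
- **(A3)** $\phi_j(y_i)\le G_{j-1}(y_i)$ for $1\le j\le k$ and all $i<j$. Moreover, $G_k(y_i)\ge\tau_i\ge\frac12$ for $1\le i\le k$.

The columns of $C$ have disjoint supports, so $\|C\|\le\frac14$. The $a_j$ are therefore unit vectors whose Gram matrix has its eigenvalues in $[\frac12,\frac32]$.

We next describe the iterates in the basis $(a_j)$. Since $g_i\in\partial F_i(y_i)$, we have $g_i=\mu y_i+b_i+\sum_jq_j^ia_j$, where

$$b_i\in E,\qquad 0\le q_j^i\le1/r_j,\qquad \sum_jq_j^i\le1,\qquad q_j^i=0\ \text{ for }j>i.$$

Together with $y_i=x_i-\omega g_i$, this gives

$$g_i=\theta\Big(\mu x_i+b_i+\sum_jq_j^ia_j\Big). \tag{9}$$

By induction there are vectors $U^i$, with $U_j^i=0$ for $j\ge i$, such that

$$x_i-Px_i=-\sum_jU_j^ia_j,\qquad y_i-Py_i=-\theta\sum_j(U_j^i+\omega q_j^i)a_j. \tag{10}$$

For $i\le0$ we set $U^i=q^i=0$. By (9), the step from $x_i$ reads

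$$U^{i+1}=U^i+v^i-\theta\mu h_i\sum_{\nu\le i}\alpha_\nu^iU^\nu,\qquad v^i=\theta h_i\sum_{\nu\le i}\alpha_\nu^iq^\nu\ge0. \tag{11}$$

Let $W^i=v^1+\dots+v^{i-1}$.

To start, take any unit vector $a_1\perp E$, with $r_1=1$ and $c_1=1+\omega$. Then $\phi_1(y_i)=c_1\le G_0(y_i)$ for $i\le0$, and $\phi_1(y_1)\ge1=\tau_1$ by (10). Hence (A1)–(A3) hold for $k=1$.

**Lemma 2.7.** *Suppose that (A1)–(A3) hold for $k$. Let $w$ be the vector in the span of $a_1,\dots,a_k$ with $a_j^{\mathrm T}w=-3r_j$ for $j\le k$. Then:*

(i) *$\|w\|\le\rho$, $\phi_j(w)\le-1$ for $j\le k$, and $G_k(w)=-1$;*

(ii) *$H_{k+1}\le2\rho^2$, and $\|x_i\|\le3\rho$ for $1\le i\le k+1$;*

(iii) *$U^i\ge0$ for $i\le k+1$, $w^{\mathrm T}y_i\ge0$ for $i\le k$, $\|W^{k+1}\|\le5\rho$, and*

$$U^{k+1}-U^i\ge v^k-\mu(H_{k+1}-H_i)W^{k+1}\qquad(1\le i\le k). \tag{12}$$

**Proof.** The eigenvalue bound gives $\|w\|^2\le18\sum_jr_j^2\le\rho^2$. Also $\phi_j(w)=c_j-3$ and $G_0(w)=-1$. This proves (i), and shows that $F_k(w)\le-\frac12$.

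For $1\le i\le k$, the value returned at $x_i$ is at least $G_k(y_i)\ge\frac12$. The gradient is nonzero because $F_k(w)<0$. So the step from $x_i$ is safe and $\delta$-long. Since $A_i(w)\le F_k(w)\le-\frac12$, identity (4) gives

$$\|x_{i+1}-w\|^2\le\|x_i-w\|^2-h_i.$$

As $x_1\in E$ and $w\perp E$, we have $\|x_1-w\|^2\le2\rho^2$, and (ii) follows.

Suppose that $0\le U^\nu\le W^\nu$ for $1\le\nu\le i$, as is true for $i=1$. Then (11) gives

$$v^\nu-\mu h_\nu W^\nu\le U^{\nu+1}-U^\nu\le v^\nu\qquad(1\le\nu\le i).$$

Summing, and using $\mu H_{i+1}\le\frac19$, we get $\frac89W^{i+1}\le U^{i+1}\le W^{i+1}$. By induction these inequalities hold for all $i\le k$, and summing from $i$ to $k$ gives (12).

Furthermore, $\|U^{k+1}\|^2\le2\|x_{k+1}\|^2\le18\rho^2$, so $\|W^{k+1}\|\le5\rho$. Finally, $w^{\mathrm T}y_i=3\theta\sum_jr_j(U_j^i+\omega q_j^i)\ge0$. □

The next lemma is the only place where (6) is used.

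**Lemma 2.8.** *If (A1)–(A3) hold for $k$, then $\max_jv_j^k\ge\delta/48$ or $h_k\ge\delta\rho^2/1352$.*

**Proof.** If $\gamma_k\ge\delta$, put $h=h_k$ and $\alpha=\alpha^k$. Otherwise put $h=h_k\alpha_k^k$, and let $\alpha$ give weight one to the index $k$. Define

$$d=\sum_i\alpha_ig_i,\qquad A=\sum_i\alpha_i\ell_i,\qquad q=\sum_i\alpha_iq^i.$$

In both cases, (5), (6) and (11) give

$$h\|d\|^2\ge\delta/2,\qquad A(x_k)\ge0,\qquad h\le h_k,\qquad \theta hq\le v^k.$$

On the ball of radius $6\rho$ in $E$ we have $A\le F_k\le36$, by (S2) and (A2). Maximizing $A(y)-A(x_k)$ over this ball gives

$$36\ge6\rho\|Pd\|-3\rho\|d\|\ge3\rho\|d\|-6\rho\|d-Pd\|.$$

By (9) and Lemma 2.7(ii), $\|d-Pd\|\le\sqrt{3/2}\,\theta\|q\|+3\mu\rho$. Hence $\|d\|\le\sqrt6\,\theta\|q\|+13/\rho$.

The entries of $q$ are nonnegative and sum to at most one, so $\|q\|^2\le\max_jq_j$. Therefore

$$\frac\delta2\le h\|d\|^2\le12\max_jv_j^k+\frac{338\,h_k}{\rho^2},$$

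and one of the two terms on the right is at least $\delta/4$. □

**Lemma 2.9.** *If (A1)–(A3) hold for some $k<N$, then $\phi_{k+1}$ can be chosen so that they hold for $k+1$.*

**Proof.** Choose $p\le k$ maximizing $v_p^k$, and write $v=v_p^k$ and $W=W_p^{k+1}$. If $v\ge\delta/48$, we call $k+1$ a *child* of $p$ and put

$$r^2=1+\frac{vW}{900},\qquad \sigma=\frac{2\omega}{r^2v}. \tag{13}$$

If $v<\delta/48$, put $r=1$ and $\sigma=0$. In both cases define

$$r_{k+1}=r,\qquad C_{k+1,p}=\frac{\sigma r}{\theta},\qquad c_{k+1}=\tau_{k+1}+\frac\omega{r^2}-\sigma U_p^{k+1},$$

and let the other entries in the new row of $C$ be zero.

*Property (A1).* If $i+1$ is a child of $p$, then

$$C_{i+1,p}^2\le\frac{3600\,\omega^2}{\theta^2(v_p^i)^3W_p^{i+1}}\le\frac{3600\cdot48^4\,\omega^2}{\theta^2\delta^4}\cdot\frac{v_p^i}{W_p^{i+1}}.$$

For the first child, the last ratio is at most one. For each later child it is at most $\ln(W_p^{i+1}/W_p^i)$. From the first child on, the nondecreasing numbers $W_p^{i+1}$ lie in $[\delta/48,5\rho]$. The ratios therefore sum to at most $1+\ln(240\rho/\delta)\le\Lambda$.

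Column $p$ thus has norm at most $60\cdot48^2\cdot10^{-6}/\theta<\frac14$, and the norms of the other columns are unchanged. The enlarged matrix $I-C-C^{\mathrm T}$ is positive definite. Hence a vector $a_{k+1}\perp E$ with the prescribed inner products exists, using one new dimension.

*Property (A2).* We have $c_{k+1}\le1+\omega\le2$ and

$$\sum_{j\le k+1}r_j^2\le N+\frac1{900}\sum_j\sum_{i=1}^kv_j^iW_j^{i+1}\le N+\frac{\|W^{k+1}\|^2}{900}\le2N.$$

*Property (A3).* For $i\le0$ we have $\phi_{k+1}(y_i)=c_{k+1}\le2\le G_0(y_i)$. For $1\le i\le k$ it suffices to show that $\phi_{k+1}(y_i)\le\tau_i$. By (10),

$$\phi_{k+1}(y_i)=c_{k+1}+\sigma(U_p^i+\omega q_p^i)\le\tau_{k+1}+\frac\omega{r^2}-\sigma(U_p^{k+1}-U_p^i-\omega). \tag{14}$$

If $v<\delta/48$, Lemma 2.8 gives $\tau_k-\tau_{k+1}\ge\delta/5408\ge\omega$. The right side of (14) is then at most $\tau_k\le\tau_i$.

If $v\ge\delta/48$, then $\omega\le v/2$, and (13) gives

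$$\sigma(v-\omega)\ge\frac\omega{r^2},\qquad \sigma W\le\frac{1800\,\omega}{v^2}\le\frac92=\frac1{4\mu\rho^2}.$$

By (12), the right side of (14) is then at most $\tau_{k+1}+(H_{k+1}-H_i)/(4\rho^2)=\tau_i$.

Finally, answer $x_{k+1}$ using $F_{k+1}$. Since $U_{k+1}^{k+1}=0$ and $q_{k+1}^{k+1}\le1/r$, formula (10) gives

$$\phi_{k+1}(y_{k+1})\ge c_{k+1}+\sigma U_p^{k+1}-\frac\omega{r^2}=\tau_{k+1}.$$

By Lemma 2.7(ii), $\tau_{k+1}\ge\frac12$. □

After $N$ active answers we start again at a smaller scale. The change of variables $y=w+ty'$, with function values divided by $t^2$, commutes with taking the Moreau envelope. It leaves $\mu$, $\omega$, $h_k$, $\alpha^k$, $\gamma_k$ and conditions (5) and (6) unchanged.

**Lemma 2.10.** *Suppose that (A1)–(A3) hold for $k=N$, and let $w$ be as in Lemma 2.7. Then $F_N$ can be enlarged, without changing it at any $y_i$ with $i\le N$, so that (S1)–(S3) hold in the variables $y'$ for the subspace $E'=E+\operatorname{span}\{a_1,\dots,a_N\}$.*

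**Proof.** Let $P'$ be the projector onto $E'$. Put

$$\tilde G(y)=G_N(y)+\mu w^{\mathrm T}y-\tfrac\mu2\|w\|^2,\qquad M(y)=\frac{6t}\rho\|P'(y-w)\|-t^2.$$

Then $F_N=\tilde G+\frac\mu2\|\cdot-w\|^2$, and we replace it by $\max\{\tilde G,M\}+\frac\mu2\|\cdot-w\|^2$. Property (S1) is clear.

Let $i\le N$. Then $G_N(y_i)\ge\frac12$, so Lemma 2.7 gives

$$\tilde G(y_i)\ge G_N(y_i)-\tfrac1{36}\ge\tfrac12G_N(y_i)\ge2t^2.$$

We also have $6\|Py_i\|/\rho\le G_N(y_i)+1$, and $\|y_i-Py_i\|\le4\rho$ by (10). Since $t\le1/126$,

$$M(y_i)\le t(G_N(y_i)+31)\le63\,t\,G_N(y_i)\le\tilde G(y_i).$$

Thus the values at the $y_i$ are unchanged, and (S3) holds.

For (S2), let $y\in E'$ with $\|y-w\|\le6\rho t=\frac27$. On this ball $G_0$ and all the $\phi_j$ are 1-Lipschitz, so $G_N(y)\le-\frac57$. Hence $\tilde G(y)\le-\frac57+\mu\rho^2<-t^2\le M(y)$. Since $M(w+ty')=t^2(6\|P'y'\|/\rho-1)$, property (S2) follows. □

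### 2.2. Proofs of the lower bounds

**Proof of Proposition 2.6.** Run the construction until $K$ answers have been given in total. Each answer uses at most one new dimension. There is therefore a unit vector $e$ orthogonal to the vectors $a_j$ of all stages.

Work in the variables of the last stage, and write the current function as $F=G+\frac\mu2\|\cdot\|^2$. If the stage is in its active period, take $w$ from Lemma 2.7. Otherwise take $w=0$. In both cases $G(w)=-1$, and all proximal points satisfy $G(y_i)\ge\frac12$ and $w^{\mathrm T}y_i\ge0$. Put

$$x^*=w+\rho e,\qquad \hat F(y)=\max\{F(y),\tfrac\mu2\|y-x^*\|^2\}.$$

Since $F(x^*)\le-1+\mu\rho^2<0$, the minimum of $\hat F$ is $0$, attained at $x^*$. Moreover,

$$\tfrac\mu2\|y_i-x^*\|^2\le\tfrac\mu2\|y_i\|^2+\mu\rho^2\le F(y_i).$$

By Lemma 2.1, $f=\hat F_\omega$ produces all the answers given and has the required smoothness and strong convexity. At every queried point, $f(x_i)\ge G(y_i)\ge\frac12$. Also $\|x_i-x^*\|\ge\rho$, because $x_i\perp e$.

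Each completed stage used at least $N$ answers, so the variables were changed $s'\le s$ times. Returning to the original variables multiplies distances by $t^{s'}$ and values by $t^{2s'}$. This gives the two lower bounds.

In the original variables, $x^*$ is a sum of mutually orthogonal vectors, of norms at most $\rho,t\rho,\dots,t^{s'}\rho$ and $t^{s'}\rho$. Hence $\|x^*\|^2\le3\rho^2$. The first stage has no waiting period, so $f(x_1)\le F_1(0)=1+\omega$. □

**Proof of Theorems 2.3 and 2.5.** Conditions (5) and (6) are invariant under translations and positive scalings of $f$. We may therefore assume $x_1=0$, $f^*=0$ and $L=1/\omega$.

On histories that no function of the given class produces, let the rule take the plain Polyak step, which is safe and 1-long. Proposition 2.6 then applies. If the function it provides belongs to the class, this extension of the rule is never used.

In Theorem 2.3, the choice of $N$ gives $700\rho/\delta\le\kappa$ and $t^{-2}=126^2N\le\kappa$. In particular $\Lambda\le\ln\kappa$, so

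$$\frac{L}{\theta\mu}=1+\frac{648\cdot10^6\,N\sqrt\Lambda}{\delta^2}\le1+0.648\,\kappa\le\kappa.$$

Thus $f$ is $m$-strongly convex, and (7) follows.

For Theorem 2.5 take $N=K$, so that $s=0$. Since $\|x^*\|^2\le108K$, we get

$$f(x_k)\ge\frac12\ge\frac{\omega L\|x^*\|^2}{216K}\qquad(k\le K),$$

which implies the stated bound. □

## 3. Connections to other methods

### 3.1. The choices that are optimal for one step

The optimal relaxation method projects $x_k$ onto

$$\{x:\ \ell_i(x)\le f^*\text{ for }i\in I_k\},$$

with $I_k=\{1,\dots,k\}$. We also allow cuts to be dropped, requiring only $k\in I_k\subseteq I_{k-1}\cup\{k\}$.

The CFM method starts with $d_1^{\mathrm c}=g_1$ and uses

$$\begin{gathered}d_k^{\mathrm c}=g_k+\beta_kd_{k-1}^{\mathrm c},\qquad \beta_k=\lambda_k\frac{\max\{0,-g_k^{\mathrm T}d_{k-1}^{\mathrm c}\}}{\|d_{k-1}^{\mathrm c}\|^2},\\ x_{k+1}=x_k-\gamma_k^{\mathrm c}\frac{f(x_k)-f^*}{\|d_k^{\mathrm c}\|^2}d_k^{\mathrm c}.\end{gathered} \tag{15}$$

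The choice that is optimal for one step is $\lambda_k=\gamma_k^{\mathrm c}=1$ [2, Theorem 3.3].

When these methods are written in the form (1), $\gamma_k$ need not stay away from zero. This is the reason for the second alternative in (6).

**Proposition 3.1.** *The steps of the optimal relaxation method, with or without dropped cuts, are safe and 1-long. The steps (15) are safe and $\delta$-long if $0\le\lambda_k\le2$ and $\delta\le\gamma_k^{\mathrm c}\le1$. Hence Theorems 2.3 and 2.5 apply to these methods, however $I_k$, $\lambda_k$ and $\gamma_k^{\mathrm c}$ are deterministically chosen within these limits.*

**Proof.** Let $f^*=0$. For the projection, the Kuhn–Tucker conditions give $x_k-x_{k+1}=\sum_{i\in I_k}u_ig_i$, with $u_i\ge0$ and $u_i\ell_i(x_{k+1})=0$. This is (1) with $h_k\alpha_i^k=u_i$. Since $A_k(x_k)\ge A_k(x_{k+1})=0$, the step is safe. The point $x_k$ satisfies all the retained older cuts, so

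$$\frac{f(x_k)^2}{\|g_k\|^2}\le\|x_k-x_{k+1}\|^2=\sum_{i\in I_k}u_i\ell_i(x_k)\le u_kf(x_k).$$

The step is therefore 1-long.

For (15), put $\psi_1=\ell_1$ and $\psi_k=\ell_k+\beta_k\psi_{k-1}$. This is a positive multiple of $A_k$ with gradient $d_k^{\mathrm c}$. By induction, $\psi_k(x_k)\ge f(x_k)$ and

$$\psi_k(x_{k+1})=\psi_k(x_k)-\gamma_k^{\mathrm c}f(x_k)\ge0.$$

Here $d_k^{\mathrm c}\ne0$, because $\psi_k(x_k)>0$ and $\psi_k\le0$ on $X^*$. So the step is safe. Finally, $0\le\lambda_k\le2$ implies $\|d_k^{\mathrm c}\|\le\|g_k\|$, and hence the coefficient of $g_k$ in the step is at least $\delta f(x_k)/\|g_k\|^2$. □

For the two optimal choices, an explicit example satisfying (3) gives a halving time of order $\kappa$, with no logarithm and a small constant.

**Proposition 3.2.** *For every $N\ge1$ there is a convex function on $\mathbb R^N$ with Lipschitz gradient and unique minimizer $x^*$, satisfying (3) with $\kappa=16N+1$, with the following property. The optimal relaxation method with all cuts kept and the CFM method with $\lambda_k=\gamma_k^{\mathrm c}=1$, both started at $0$, generate the same points $x_1,\dots,x_N$, and $\|x_k-x^*\|>\frac12\|x_1-x^*\|$ for $k\le N$.*

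**Proof.** Let $e_1,\dots,e_N$ be the unit vectors and $e_0=0$. Put

$$g_k=\tfrac12e_{k-1}-e_k,\qquad x_k=\sum_{i<k}e_i,\qquad x^*=2\sum_{i\le N}e_i,\qquad \ell_k(x)=1+g_k^{\mathrm T}(x-x_k).$$

Let $f=F_{1/4}$ be the Moreau envelope, with $\omega=\frac14$, of

$$F(y)=\max\Big\{\frac{\|y-x^*\|^2}{8N},\ \max_{j\le N}\big(\ell_j(y)+\tfrac18\|g_j\|^2\big)\Big\}.$$

Since $\ell_j(x^*)\le-\frac12$, we have $f^*=f(x^*)=0$. We may take $L=4$. Comparison with the envelope of the quadratic term gives (3) with $m=4/(16N+1)$.

At $y_k=x_k-g_k/4$, the $j$th affine piece equals

$$\ell_j(x_k)+\tfrac18\|g_j-g_k\|^2-\tfrac18\|g_k\|^2.$$

Here $\ell_j(x_k)$ is $0$ for $j<k$ and $\frac12$ for $j>k$, while $\|g_j-g_k\|^2\le\frac72$. The coordinates of $y_k$ lie in $[0,1]$, so the quadratic term is at most $\frac12$. Thus piece $k$ attains the maximum, and Lemma 2.1 gives $f(x_k)=1$ and $\nabla f(x_k)=g_k$.

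The cuts $\ell_1,\dots,\ell_k$ all vanish at $x_{k+1}$, and $x_k-x_{k+1}=\sum_{j\le k}2^{j-k}g_j$. Hence $x_{k+1}$ is the required projection. In (15), induction gives $\beta_k=\frac12$ and $d_k^{\mathrm c}=-e_k$, so the step is the same. Finally, $\|x_k-x^*\|^2=4N-3(k-1)>N$. □

### 3.2. Momentum with a lower bound on the relaxation parameter

We now show that the factor $\delta^2$ in Theorem 2.3 cannot be replaced by $\delta^a$ with $a<1$. The rule below is Nesterov's recursion [16] with momentum coefficient one, with its accumulated weights scaled up whenever $\gamma_k$ would fall below $\delta$. Restarting an undamped method is an idea used in [18], and restarts triggered by $f^*$ appear in [14]. What has to be checked here is that (2) can be enforced.

Let $0<\delta\le\frac12$, and normalize $f$ so that $f^*=0$ and $L=\frac18$. The rule works in *cycles*, and stops if it reaches a minimizer. Number the iterates of a cycle from one, and let $\Delta=f(x_1)$. At $x_k$, proceed as follows.

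1. If $f(x_k)\le\frac{63}{64}\Delta$, begin a new cycle at $x_k$.
2. Otherwise put $\hat h_1=1$ and $A_1=\ell_1$ if $k=1$. For $k>1$ put
$$\hat h_k=h_{k-1}+1,\qquad \hat h_kA_k=h_{k-1}A_{k-1}-\ell_{k-1}+2\ell_k. \tag{16}$$
Let $d_k=\nabla A_k$, $X_k=f(x_k)/\|d_k\|^2$ and $h_k=\max\{\hat h_k,\delta X_k\}$.
3. If $h_k\le1/(65\delta)$, take the step $-h_kd_k$. Otherwise *jump*: reset $h_k=X_k/2$, take the step $-h_kd_k$, and begin a new cycle at $x_{k+1}$.

The coefficient of $\ell_{k-1}$ in $h_{k-1}A_{k-1}$ is at least one, so $A_k$ is a convex combination of cuts. The rule stores a fixed number of vectors and does not use $m$.

**Theorem 3.3.** *Let $0<\delta\le\frac12$, and let $f$ be convex with $L$-Lipschitz gradient and $X^*\ne\emptyset$. Then the rule above satisfies (2) with $\xi=\frac14$. If (3) holds and $0<\varepsilon\le\frac12$, it reaches $\operatorname{dist}(x_k,X^*)\le\varepsilon\operatorname{dist}(x_1,X^*)$ within $O((\sqrt\kappa+\delta\kappa)\ln(1/\varepsilon))$ iterations, with an absolute implied constant.*

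**Proof.** Within a cycle write

$$z_k=-h_kd_k,\qquad \hat z_k=-\hat h_kd_k,\qquad D_k=f(x_k)+\tfrac12\|\hat z_k+g_k\|^2,$$

and let $h_0=0$. We claim that whenever item 2 is reached,

$$D_k\le\big(1+\tfrac{65}{64}\delta h_{k-1}\big)\Delta\le\tfrac{65}{64}\Delta,\qquad A_k(x_k)\ge\tfrac23\Delta. \tag{17}$$

In particular $d_k\ne0$, since $A_k\le0$ on $X^*$.

The claim is clear for $k=1$. Suppose that it holds for $k$ and that item 2 is reached at $k+1$ in the same cycle. By (16), $\hat z_{k+1}+g_{k+1}=z_k+g_k-g_{k+1}$. Since $L\le1$, we have the standard inequality [16, Theorem 2.1.5]

$$f(x_{k+1})\le f(x_k)+g_{k+1}^{\mathrm T}z_k-\tfrac12\|g_{k+1}-g_k\|^2.$$

It follows that

$$\begin{aligned}D_{k+1}&\le f(x_k)+g_k^{\mathrm T}z_k+\tfrac12\|z_k\|^2\\&=D_k+z_k^{\mathrm T}(z_k-\hat z_k)-\tfrac12\|\hat z_k+g_k-z_k\|^2.\end{aligned} \tag{18}$$

By the choice of $h_k$,

$$z_k^{\mathrm T}(z_k-\hat z_k)=\delta f(x_k)(h_k-\hat h_k)\le\tfrac{65}{64}\delta(h_k-h_{k-1})\Delta.$$

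This gives the first part of (17) for $k+1$.

Both $f(x_k)$ and $f(x_{k+1})$ exceed $\frac{63}{64}\Delta$. Hence (17) and (18) show that $\|\hat z_k+g_k\|^2$ and $\|\hat z_k+g_k-z_k\|^2$ are at most $\Delta/16$, so $\|z_k\|^2\le\Delta/4$. Then (16) gives

$$\hat h_{k+1}A_{k+1}(x_{k+1})\ge h_kA_k(x_k)-\|z_k\|^2+f(x_{k+1})\ge\tfrac23(h_k+1)\Delta,$$

which proves the claim.

Since $\|g_k\|^2\le f(x_k)/4$, (17) also yields

$$\|\hat z_k\|^2\le\tfrac18\Delta+\tfrac12f(x_k)\le\tfrac23f(x_k). \tag{19}$$

Thus $\delta\le\gamma_k\le\frac23$ at every step, jumps included. Also $\epsilon_k\le f(x_k)/2$ by (17), so (2) holds with $\xi=\frac14$.

We next bound the length of a cycle. Since $k\le\hat h_k\le1+1/(65\delta)$, a cycle has at most $1/\delta$ steps. If $f(y)\le\Delta/4$, then by (4) and (17) no step of the cycle increases the distance to $y$, and $\|d_k\|\,\|x_k-y\|\ge\frac5{12}\Delta$. By (19), $k\|d_k\|\le\sqrt\Delta$. The number of steps in the cycle is therefore also at most

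$$3\|x_1-y\|/\sqrt\Delta. \tag{20}$$

Consider a jump from $y=x_k$, and write $X=X_k$. By (19), $X\ge\hat h_k^2$, so the jump condition implies $X\ge(65\delta)^{-2}$. Hence $\sqrt X$ and $1/\delta$ are both $O(\delta X)$. The jump has length $\frac12\sqrt{Xf(y)}$. By (4), it decreases the squared distance to every minimizer by at least $Xf(y)/4$.

Now start at the beginning of any cycle, at distance $R$ from $X^*$, and let $\zeta>0$. We count the steps until a cycle begins with $\Delta\le\zeta$. Cut the sequence of cycles into blocks after each jump. Within a block, the values $\Delta$ decrease geometrically. By (20) with $y\in X^*$, the first block has $O(R/\sqrt\zeta)$ steps.

A later block follows a jump from some point $y$ with $f(y)\ge\frac{63}{64}\zeta$. Its cycles with $\Delta\ge4f(y)$ come first, and by (20) they take $O(\sqrt X)$ steps in total. There are $O(f(y)/\zeta)$ other cycles in the block, each with at most $1/\delta$ steps. So the block has $O(\delta Xf(y)/\zeta)$ steps. The numbers $Xf(y)$ sum to at most $4R^2$ over all jumps, and the total count is

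$$O\big(R/\sqrt\zeta+\delta R^2/\zeta\big).$$

In our normalization $m=1/(8\kappa)$. With $\zeta=R^2/(64\kappa)$, condition (3) shows that after $O(\sqrt\kappa+\delta\kappa)$ steps a cycle begins at distance at most $R/2$ from $X^*$. Repeating the argument completes the proof. □

## 4. Some further comments

The results bracket the size of $\delta$ at which acceleration becomes possible under (2). By Theorem 3.3, $\delta$ of order $\kappa^{-1/2}$ is small enough to halve the distance in $O(\sqrt\kappa)$ iterations. By Theorem 2.3, a deterministic rule that does so in every dimension must have $\delta=O((\ln\kappa/\kappa)^{1/4})$. We have not determined the correct power of $\delta$, which lies between one and two. Nor do we know whether the logarithmic factors are needed. No attempt has been made to optimize the constant $10^{-9}$.

A fixed lower bound on the relaxation parameter is also assumed in other analyses of deflected methods, see for example [4]. The rules $d_k=\alpha_kg_k+(1-\alpha_k)d_{k-1}$ with $\alpha_1=1$ and $\delta\le\gamma_k\le\alpha_k\le1$ are covered by our bounds, since induction gives $A_k(x_{k+1})\ge f^*$.

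The hard function of Section 2 is built in response to the steps taken, and its dimension grows with the number of iterations. The argument therefore says nothing about randomized rules, or about the asymptotic rate in a fixed dimension.
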